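# Fundamental Limits of Charge-Balanced Time-Optimal Stimuli for Ensembles of SNIPER Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasanayake and Li showed that the fastest charge-balanced stimulus for a single SNIPER neuron is bang-bang. We prove that this fails once a second neuron shares the stimulus, and we determine what replaces it at large amplitude. We consider $N\ge2$ uncoupled SNIPER neurons with distinct frequencies and the conventional gains, driven by one input of amplitude at most $M$. They start from a common spike and must spike together again after $m_1<\dots<m_N$ cycles. For fixed frequencies and spike counts, the charge-balanced minimum time is
$$\frac{(m_N-m_1)^2}{\pi m_1\sqrt M}\,\big(\ln M-2\ln\ln M+O(1)\big)^2,\qquad M\to\infty,$$
which exceeds the minimum time without charge balance by an unbounded factor. For large $M$, no optimal stimulus uses the value $-M$, and all but a vanishing fraction of its duration is spent on singular arcs given by finite-gap potentials. For two neurons with $m_1=1$ and $M$ large, the optimum is unique and consists of two pulses joined by a cnoidal wave. The same solution occurs, for a suitable second frequency, at every $M>\omega_1^2/2$.

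## 1. Introduction

A stimulating electrode acts on many neurons at once, and it must return the charge it injects if tissue and electrode are to remain intact [3]. It is therefore natural to ask how much speed is lost to charge balance when one input serves several cells, and what the fastest safe input looks like.

For a single phase oscillator, Dasanayake and Li [1] obtained bang-bang minimum-time controls. Their reason for discarding singular arcs is that a singular control stops the phase. They named populations of neurons as an important extension. Li, Dasanayake and Ruths [2] proved that, without charge balance, the minimum-time control of two theta neurons is also bang-bang. The theta model is equivalent to the SNIPER model, and both describe Type I neurons near the onset of firing [2, 4].

Spiking such an ensemble amounts to prescribing Dirichlet eigenvalues of a Schrödinger operator. Kirsch and Simon [5] bounded the splitting of these eigenvalues from below by an exponential in the length of the interval. In our setting this gives a lower bound of order $\ln M/\sqrt M$ on the spiking time, which takes no account of charge. Minimal gaps under $L^p$ constraints are studied in [6]. The potentials closest in $L^p$ to a given one, among those with prescribed eigenvalues, are expressed through squared eigenfunctions in [7, 8]. We know of no earlier sharp time bound or structure theorem for the charge-balanced ensemble problem.

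In this paper, we show that the bang-bang theorems of [1] and [2] have no common extension. We derive a lower bound on the spiking time that holds at every amplitude, and we match it, including its second term, as $M\to\infty$. In the same regime we determine the arc structure of every optimal control, for any fixed number of neurons and any fixed increasing spike counts. We also solve a family of two-neuron problems exactly. Finally, we show that for large $M$ a charge-balanced bang-bang control needs at least a constant times $\ln^3M$ switchings to reach the target at all. All results concern uncoupled SNIPER neurons with the gains $2/\omega_i$ used in [2].

Section 2 derives the minimum time and the structure of the optimal controls. Section 3 treats two neurons and bang-bang stimuli, and Section 4 discusses the range of validity of the model. The two longer derivations are given in the appendices.

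## 2. Charge-Balanced Time-Optimal Control for Ensembles of SNIPER Neurons

Fix $N\ge2$, frequencies $0<\omega_1<\dots<\omega_N$, and integers $1\le m_1<\dots<m_N$. Write $m=m_1$ and $n=m_N-m_1$. The problem is
$$
\begin{aligned}
\min_u\quad&T\\
\text{s.t.}\quad&\dot\theta_i=\omega_i+\tfrac{2}{\omega_i}(1-\cos\theta_i)\,u,\qquad |u|\le M,\\
&\theta_i(0)=0,\qquad\theta_i(T)=2\pi m_i,\qquad i=1,\dots,N,\\
&\textstyle\int_0^Tu\,dt=0 .
\end{aligned}\tag{1}
$$
We call a measurable control *steering* if it meets all the constraints except possibly the last. Let $T_{\rm cb}$ be the value of (1), and let $T_{\rm free}$ be the minimum time over all steering controls. As in [1], an $X$-arc has $u=-M$ and a $Y$-arc has $u=M$. Asymptotic notation refers to $M\to\infty$, and constants may depend on the $\omega_i$ and $m_i$.

With $I_i=\omega_i^2/4$, the variable $V_i=-\frac{\omega_i}2\cot\frac{\theta_i}2$ satisfies $\dot V_i=V_i^2+I_i+u$. We rescale by $K=\sqrt{M+I_1}$ and put
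$$s=Kt,\quad S=KT,\quad w=\frac{u+I_1}{K^2},\quad \eta=\frac{I_1}{K^2},\quad \mu_i=\frac{I_i-I_1}{K^2},\quad \varepsilon=\mu_N,\quad L=\ln\frac1\varepsilon .$$
Then $2\eta-1\le w\le1$ and $L=\ln M+O(1)$. The rescaled net charge is $q=\int_0^S(w-\eta)\,ds$. Writing $V_i=K\tan\psi_i$ and using primes for $d/ds$, we obtain
$$\psi_i'=\sin^2\psi_i+(w+\mu_i)\cos^2\psi_i,\qquad \psi_i(0)=-\tfrac\pi2,\quad \psi_i(S)=\pi m_i-\tfrac\pi2 .\tag{2}$$
Spikes occur at the odd multiples of $\pi/2$, which can only be crossed upward. The $\psi_i$ are the Prüfer angles, $y_i=\rho_i\cos\psi_i$ and $y_i'=-\rho_i\sin\psi_i$, of nonzero solutions of
$$y_i''+(w+\mu_i)y_i=0,\qquad y_i(0)=y_i(S)=0.\tag{3}$$
Thus $w$ is steering exactly when $\mu_i$ is the $m_i$-th Dirichlet eigenvalue of $-d^2/ds^2-w$ for each $i$. This is why the $m_i$ must increase.

We abbreviate $\psi=\psi_1$. Since $\psi'=1-(1-w)\cos^2\psi=w+(1-w)\sin^2\psi$, every steering control satisfies
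$$\int_0^S(1-w)\cos^2\psi=S-\pi m,\qquad \int_0^S(1-w)\sin^2\psi=\pi m-\eta S-q.\tag{4}$$
Let $\sigma=\sin\psi\cos\psi$. From $\sigma'=\psi'\cos2\psi$ and $\sin^2\psi=\psi'\sin^2\psi+(1-w)\sigma^2$ we also get, when $q\ge0$,
$$|\sigma'-w|\le4\sin^2\psi,\qquad \int_0^S\sin^2\psi\le\tfrac32\pi m.\tag{5}$$

### 2.1. Derivation of a Lower Bound on the Spiking Time

The fastest neuron must lap the slowest one $n$ times. We measure its lead by
$$\beta=\int_{-\pi/2}^{\psi_N}\frac{dx}{1+\varepsilon\cos^2x}-\psi-\frac\pi2 .$$
This quantity is constant on $Y$-arcs, because
$$\beta'=(1-w)\Big(\cos^2\psi-\frac{\cos^2\psi_N}{1+\varepsilon\cos^2\psi_N}\Big).\tag{6}$$
Put $\nu=\pi m_N\varepsilon$. Along a steering trajectory, $0\le\psi_N-\psi-\beta\le\nu/2$. In particular $\beta(S)\ge n\pi-\nu/2$, while $\beta(0)=0$. The function $\cos^2$ is 1-Lipschitz, and $\cos^2\psi-\cos^2(\psi+\beta)=\sin\beta\sin(2\psi+\beta)$. Hence
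$$\beta'\le(1-w)\big(|\sin\beta|\,|\sin2\psi|+\sin^2\beta+\nu\big).$$

For $0<\kappa\le1$ define
$$E=(1-w)\big(\kappa\cos^2\psi+\kappa^{-1}\sin^2\psi\big),\qquad F(\beta)=\int_0^\beta\frac{dx}{|\sin x|+(\sin^2x+\nu)/\kappa}.$$
We have $E\ge(1-w)\max\{|\sin2\psi|,\kappa\}$ and $1-w\le2$, so $\frac{d}{ds}F(\beta)\le\min\{E,2\}$. The slope of $F$ is at most $\kappa/\nu$, and
$$F(n\pi)\ge2n\int_0^\kappa\frac{\kappa\,dx}{(x+\nu/\kappa)(x+\kappa)}\ge2n\int_0^\kappa\Big(\frac1{x+\nu/\kappa}-\frac1{x+\kappa}\Big)dx\ge2n\ln\frac{\kappa^2}{2\nu}.$$
Integrating over $[0,S]$ and using (4) gives
$$2n\ln\frac{\kappa^2}{2\nu}-\frac12\le\int_0^S\min\{E,2\}\le\int_0^SE=\kappa(S-\pi m)+\frac{\pi m-\eta S-q}{\kappa}.\tag{7}$$
The choice $\kappa=1$ shows that $S\ge nL-O(1)$ for every steering control. When $q\ge0$ we choose $\kappa=\sqrt{\pi m/S}$, which is at most 1 by (4). This proves the following.

**Theorem 1.** *For every $M>0$, every steering control with $q\ge0$ satisfies*
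$$\sqrt{\pi mS}\ \ge\ n\ln\frac{m}{2m_N\,\varepsilon S}-\frac14 .\tag{8}$$

In spectral terms, the splitting $\varepsilon$ can decay at most exponentially in $\sqrt S$ under charge balance. Without it, the splitting can decay exponentially in $S$ [5].

### 2.2. Synthesis of Controls that Attain the Bound

The following construction is carried out in Appendix B.

**Lemma 1.** *Fix $c>0$ and let $c/L\le\kappa\le\sqrt{1-2\eta}$. For large $M$ there is a steering control with these properties.*

- *It equals $-\kappa^2$ on $n$ intervals of total length $\Sigma/\kappa$, where $|\Sigma-nL-2n\ln\kappa|\le C$ and $C$ depends only on the $\omega_i$ and $m_i$.*
- *It equals 1 on the $n+1$ remaining intervals, whose total length lies in $[\pi m,\pi m+2n\kappa]$.*

Taking $\kappa=\sqrt{1-2\eta}$ gives $S=nL+O(1)$, which matches the lower bound without charge balance.

Next take $\pi m/\kappa=n(L-2\ln L)+C_0$. If the constant $C_0$ is large enough, then $\Sigma\le\pi m/\kappa-1$ for large $M$. It follows that $S\le\pi m/\kappa^2+O(1)$ and $q\ge\kappa-\eta S>0$.

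We therefore consider the *relaxed problem*, in which $q=0$ is replaced by $q\ge0$. For large $M$ it is feasible, and so it has a minimizer (Appendix A). By the construction and (8), every minimizer satisfies
$$\sqrt{\pi mS}=n(L-2\ln L)+O(1).\tag{9}$$
For such a control and $\kappa=\sqrt{\pi m/S}$, the two ends of (7) differ by $O(1)$. Hence $\int_0^S\max\{E-2,0\}=O(1)$. Since $(1-w)\sin^2\psi\le\kappa E$, we conclude that
$$\sup_{0\le s_0\le S-1}\int_{s_0}^{s_0+1}(1-w)\sin^2\psi=O(1/L).\tag{10}$$

### 2.3. Derivation of the Charge-Balanced Minimum-Time Control

We apply the maximum principle (Appendix A) to a minimizer of the relaxed problem. The adjoint variable of $\psi_i$ satisfies $p_i'=-p_i(1-w-\mu_i)\sin2\psi_i$. So does $\rho_i^2$, and hence $p_i=c_i\rho_i^2$ with constants $c_i$. The multiplier $\alpha$ of the charge is a nonnegative constant, $\alpha q=0$, and $(c_1,\dots,c_N,\alpha)\ne0$.

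With the convention $0^0=1$, put
$$a_k=\sum_ic_i\mu_i^ky_i^2,\qquad b_k=\sum_ic_i\mu_i^ky_iy_i',\qquad d_k=\sum_ic_i\mu_i^ky_i'^2 .$$
These obey the classical recursion for squared eigenfunctions (see [8, 10]),
$$a_k'=2b_k,\qquad b_k'=d_k-wa_k-a_{k+1},\qquad d_k'=-2wb_k-2b_{k+1}.\tag{11}$$
The switching function is $\phi=a_0+\alpha$. We have $w=1$ where $\phi>0$, and $w=2\eta-1$ where $\phi<0$. Since the Hamiltonian is constant, so is $h=d_0+a_1+w\phi$. Therefore
$$\phi''+4w\phi=2\alpha w+2h-4a_1,\qquad \phi=\alpha\ \text{ and }\ \phi'=0\ \text{ at } s=0,S.\tag{12}$$
The key fact, proved in Appendix C, is that the charge multiplier dominates $h$ and $a_1$.

**Lemma 2.** *For large $M$ we have $\alpha>0$. After normalizing $\alpha=1$,*
$$|h|+\max_{[0,S]}|a_1|+\max_{[0,S]}|\phi-\sin^2\psi|\to0,$$
*uniformly over all minimizers and their multipliers.*

In particular $q=0$, so the relaxed problem and (1) have the same minimizers. We now read off their structure from (12), with $\alpha=1$.

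*There are no $X$-arcs.* On a component of $\{\phi<0\}$ we would have $w\le-\frac12$, and hence $\phi''\le-1+o(1)$. But a concave function that vanishes at both ends of an interval is not negative inside it. Thus $\phi\ge0$.

*There are at most $m+1$ $Y$-arcs.* Consider a component of $\{\phi>0\}$ containing neither $0$ nor $S$. At its left end $s_0$ we have $\phi=\phi'=0$. Variation of constants in (12) gives
$$\phi(s)=\sin^2(s-s_0)+o(1)\,(s-s_0)^2$$
on the component, so its length exceeds 3. By Lemma 2, $\psi(s_0)$ is within $o(1)$ of $\pi\mathbb Z$, and $\psi'=1$ on the component. The component therefore contains a spike of the first neuron. There are only $m-1$ such spikes in $(0,S)$.

*The remaining time is singular.* The set $\{\phi=0\}$ has at most $m$ components. On each of them $\psi$ stays within $o(1)$ of one multiple of $\pi$. Since $\psi$ increases by $\pi m$ in total, the $Y$-arcs have total length $\pi m+o(1)$, whereas $S\to\infty$. On a singular arc, (12) gives
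$$w=2\sum_ic_i\mu_iy_i^2-h=o(1).$$
Substituting this into (3) yields a polynomial differential system, so $w$ is real analytic there.

Recall that $-w$ is a *finite-gap potential of genus at most $g$* if
$$Q'''+4(w+\zeta)Q'+2w'Q=0$$
for some $Q(\zeta,s)$ that is a monic polynomial of degree $g$ in $\zeta$ [10]. Let $A=\sum_ic_iy_i^2/(\zeta-\mu_i)$. By (3),
$$A'''+4(w+\zeta)A'+2w'A=4a_0'.$$
On a singular arc $a_0=-1$, so $Q=-A\prod_i(\zeta-\mu_i)$ is such a polynomial, of degree $N-1$. The charge multiplier thus supplies the quadric constraint $\sum c_iy_i^2=-1$ of a Neumann system, whose link with finite-gap potentials is classical [9].

Returning to the original units, we have proved the main result.

**Theorem 2.** *Fix $N\ge2$, frequencies $0<\omega_1<\dots<\omega_N$, and spike counts $1\le m_1<\dots<m_N$. As $M\to\infty$,*
$$T_{\rm cb}=\frac{n^2}{\pi m\sqrt M}\big(\ln M-2\ln\ln M+O(1)\big)^2,\qquad T_{\rm free}=\frac{n\ln M+O(1)}{\sqrt M}.$$
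*For all sufficiently large $M$, problem (1) has a solution, and every solution has the following form.*

1. *It alternates between $Y$-arcs and singular arcs, and it begins and ends with a $Y$-arc. It has between 1 and $m$ singular arcs and no $X$-arc.*
2. *Its $Y$-arcs have total duration $(\pi m+o(1))/\sqrt M$, which is a fraction $O(\ln^{-2}M)$ of $T_{\rm cb}$.*
3. *On each singular arc, $u=o(M)$ uniformly, and $-u$ is an analytic finite-gap potential of genus at most $N-1$.*

Charge balance therefore slows the ensemble by a factor asymptotic to $n\ln M/(\pi m)$.

## 3. Examples

### 3.1. Charge-Balanced Minimum-Time Control for Two Neurons

Let $N=2$ and $(m_1,m_2)=(1,n+1)$, and assume $1+\varepsilon<(n+1)^2$. We solve (1) by the method of fields of extremals [13]. This argument does not require $M$ to be large.

**The singular trajectory.** For $0<h\le1-2\eta$, let $\mathrm{cn}$ be the Jacobi function of modulus $k=\sqrt{h/(h+\varepsilon)}$. Define $x(r)$ by
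$$\sinh x=\sqrt{h/\varepsilon}\ \mathrm{cn}\big(\sqrt{h+\varepsilon}\,r\big).$$
Then $x'^2+\varepsilon\sinh^2x=h$ and $x''=-\varepsilon\sinh x\cosh x$. It follows that $y_1=\cosh x$ and $y_2=\sinh x$ solve the differential equations in (3), with the admissible control
$$w_h(r)=h-2x'^2=h\Big(2\,\mathrm{cn}^2\big(\sqrt{h+\varepsilon}\,r\big)-1\Big).\tag{13}$$
This cnoidal wave has period $P=2\mathbf K(k)/\sqrt{h+\varepsilon}\le\pi/\sqrt\varepsilon$, where $\mathbf K$ is the complete elliptic integral of the first kind.

Let $\gamma(r)=(\psi_1,\psi_2)$ be the corresponding trajectory, with $\gamma(0)=(0,0)$. Along it $\tan\psi_1=-x'\tanh x$ and $\tan\psi_2=-x'\coth x$. Hence $|\psi_1|<\pi/2$, $\sin^2\psi_1\le h$, and $\cos^2\psi_2\le\cos^2\psi_1$. By (6), $\beta'>0$ on $\gamma$, and $\beta$ gains $\pi/\sqrt{1+\varepsilon}$ in each period.

On $Y$-arcs $\beta'=0$ and $\psi_1'=1$. So each point of the $(\psi_1,\psi_2)$-plane is obtained from a unique point $\gamma(r)$ by following the $Y$-flow for a unique time $\tau\in\mathbb R$. The pair $(r,\tau)$ is a smooth global coordinate system.

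The initial point has $\tau<0$ and $\beta=0$. The target has $\tau>0$ and $\beta=\pi\big((n+1)/\sqrt{1+\varepsilon}-1\big)>0$. Hence exactly one steering control follows a $Y$-arc to $\gamma$, then $\gamma$, and then a $Y$-arc to the target. We call it $u_h$. Its singular arc has positive length less than $nP$, and its net charge $q(h)$ is continuous in $(h,\varepsilon)$.

**Optimality.** Continue the Cauchy data of $y_i$ from $\gamma(r)$ with $w=1$, and call the result $y_i(r,\tau)$. With primes now denoting $\partial_\tau$, consider the one-form
$$\Omega=\rho_1^2\,d\psi_1-\rho_2^2\,d\psi_2,\qquad\text{where }\ \rho_i^2\,d\psi_i=y_i'\,dy_i-y_i\,dy_i'.$$
Its coefficients in the coordinates $(r,\tau)$ are differences of Wronskians, so they do not depend on $\tau$. At $\tau=0$, its value on the velocity produced by a control $w$ is
$$y_1'^2+wy_1^2-y_2'^2-(w+\varepsilon)y_2^2=w-h.$$
Thus $\Omega=(1-h)\,d\tau+(w_h(r)-h)\,dr$, which is exact.

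At a general point, its value on that velocity is $w-h+(1-w)\Phi$, where $\Phi=1+y_2^2-y_1^2$ is evaluated at $(r,\tau)$. Consequently
$$q-(h-\eta)S+\int_0^S(1-w)\Phi\,ds\quad\text{has the same value for all steering controls.}\tag{14}$$

We claim that $\Phi>0$ when $\tau\neq0$ and $|\psi_1|<\pi/2$. Conservation of $y_2'^2+(1+\varepsilon)y_2^2$, together with $\varepsilon\cosh^2x\le\varepsilon+h<1+\varepsilon$, gives
$$\varepsilon y_2^2\le\varepsilon\sinh^2x+\frac{\varepsilon\cosh^2x}{1+\varepsilon}\big(h-\varepsilon\sinh^2x\big)\le h<1.$$
Therefore $v=\sqrt{1+y_2^2}$ satisfies
$$v''+v=\frac{y_2'^2}{v^3}+\frac{1-\varepsilon y_2^2}{v}>0.$$
It follows that $(v'y_1-vy_1')'>0$ as long as $y_1>0$, which covers the strip $|\psi_1|<\pi/2$. Since $v$ and $y_1$ have the same Cauchy data at $\tau=0$, the ratio $v/y_1$ has its strict minimum 1 there. This proves the claim.

A steering trajectory lies in this strip for $0<s<S$, so the integral in (14) is nonnegative. It vanishes only if $w=1$ almost everywhere off $\gamma$. In that case $\tau$ is nondecreasing, and remaining on $\gamma$ forces $w=w_h$, so the control is $u_h$. By (14), if $h>\eta$ and $q(h)=0$, every other charge-balanced steering control is strictly slower than $u_h$.

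**Balancing the charge.** First fix both frequencies and let $M$ be large. By (4), $u_h$ has $S\le\pi+2nP$. At $h=\eta$, (4) gives $q=\pi-O(\eta/\sqrt\varepsilon)>0$. At $h=\frac12$ we have $P=O(L)$, so $S=O(L)$, and (8) forces $q<0$. Hence $q$ vanishes at some $h\in(\eta,\frac12)$.

Next fix $\omega_1$ and $M>\omega_1^2/2$, so that $\eta<\frac13<1-2\eta$. Take $h=\frac13$ and vary $\omega_2$. As $\varepsilon\uparrow(n+1)^2-1$, the singular arc shrinks to a point and $q\to\pi(1-\eta)>0$. For small $\varepsilon$ we have $q<0$, because $q\ge0$ implies $S\le\pi/\eta$ by (4), contrary to (8). Hence $q=0$ for some intermediate $\omega_2$.

**Theorem 3.** *Let $N=2$, $(m_1,m_2)=(1,n+1)$, and $1+\varepsilon<(n+1)^2$. If $q(h)=0$ for some $h\in(\eta,1-2\eta]$, then the $Y$-singular-$Y$ control $u_h$, with singular part (13), is the unique solution of (1). These hypotheses hold*

1. *for any fixed $\omega_1<\omega_2$ and $n\ge1$, whenever $M$ is sufficiently large;*
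2. *for any $\omega_1$, $n\ge1$ and $M>\omega_1^2/2$, for at least one $\omega_2>\omega_1$.*

The amplitude $\omega_1^2/2$ is only twice the threshold $\omega/(2z_d)$ at which singular controls become admissible for the first neuron in [1]. Removing either the second neuron [1] or the charge constraint [2] restores a bang-bang optimum.

### 3.2. Charge-Balanced Bang-Bang Controls

Return to general $N$ and general spike counts. Let $M\ge3I_1$, and consider any charge-balanced steering control made of $k$ bang arcs. Then $|w|\ge\frac12$ throughout.

On an arc of length $\ell$, put $e=\int\sin^2\psi$, so that $e\le\min\{\ell,\frac32\pi m\}$. Multiply the first inequality of (5) by the distance to the nearer end of the arc, and integrate by parts. This gives
$$\ell^2/8\le\sqrt{\ell e}+2\ell e .$$
Hence $\ell\le8+24\pi m$, and then the same inequality gives $\ell^3\le Ce$. Summing over the arcs and using (5), we find $S^3/k^2\le\sum\ell^3\le C'$. By (8), $S$ is at least a constant times $L^2$ for large $M$.

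**Theorem 4.** *For fixed frequencies and spike counts there is $c>0$ such that, for large $M$, every charge-balanced steering control with values in $\{-M,M\}$ has at least $c\ln^3M$ switchings, whatever its duration.*

By contrast, two switchings are optimal for one SNIPER neuron [1]. Without charge balance, $2n$ switchings suffice to steer the ensemble for large $M$, by Lemma 1.

## 4. Validity for State-Space Models

The passage from $\theta_i$ to $V_i$ is exact. All four theorems therefore hold without approximation for the quadratic integrate-and-fire ensemble $\dot V_i=V_i^2+I_i+u$, with reset from $+\infty$ to $-\infty$.

The problem is invariant under $(I_i,M,T)\mapsto(c^2I_i,c^2M,T/c)$. The limit $M\to\infty$ is thus equivalent to keeping the amplitude fixed while the baseline currents shrink proportionally toward the bifurcation. This is the parameter region in which the model arises as a normal form [4]. We make no claim about conductance-based models such as the Hodgkin–Huxley equations.

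## 5. Conclusion and Future Work

The bang-bang description of charge-balanced minimum-time stimuli cannot be extended from one SNIPER neuron to two. By (4), each spike of the slowest neuron supplies a limited budget of charge, and this budget must pay for the faster neurons to lap it. At large amplitude the optimal stimulus spends it slowly, along a smooth wave, and this produces the $\ln^2M/\sqrt M$ law.

The amplitude threshold in Theorem 2 comes from a compactness argument and is not explicit. We have not determined whether singular arcs can be optimal for two neurons when $M\le\omega_1^2/2$. Other gains, other phase response curves, and coupled neurons are also left open.

## Appendix A. The Maximum Principle

We use two standard results [13, 14]. The dynamics (2), together with the charge equation, are smooth, bounded, and affine in a control that ranges over a compact interval. By Filippov's theorem, a closed target that can be reached can therefore be reached in minimum time.

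**Maximum principle.** *Let $w$ reach the terminal angles in (2), with $q\ge0$, in minimum time. Put*
$$H=\sum_ip_i\big(\sin^2\psi_i+(w+\mu_i)\cos^2\psi_i\big)+\alpha(w-\eta).$$
*Then there are absolutely continuous functions $p_i$ and a constant $\alpha\ge0$, not all zero, such that $p_i'=-\partial H/\partial\psi_i$ and $\alpha q=0$. For almost every $s$, the value $w(s)$ maximizes $H$ over $[2\eta-1,1]$, and the maximum is a nonnegative constant.*

## Appendix B. The Construction of Steering Controls (Lemma 1)

We realize the required eigenvalues by a string with point masses [11], approximate the string by weakly coupled wells, and remove the error by a fixed-point argument. This way of prescribing finitely many eigenvalues follows the approach of [12].

**The string.** Choose $0<\lambda_1^*<\dots<\lambda_n^*$ with
$$\lambda^*_{m_i-m}=\frac{\mu_i}{\varepsilon}=\frac{I_i-I_1}{I_N-I_1},\qquad i\ge2.$$
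Let $\mathcal B$ be a closed ball about $\boldsymbol\lambda^*$ consisting of positive, strictly increasing vectors. It does not depend on $M$, and all estimates below are uniform over $\mathcal B$.

For $\boldsymbol\lambda\in\mathcal B$, the orthonormal polynomials of the uniform measure on $\{0,\lambda_1,\dots,\lambda_n\}$ give a symmetric tridiagonal matrix $J$ with these eigenvalues, depending continuously on $\boldsymbol\lambda$. After changing the signs of alternate basis vectors, its entries $J_{j-1,j}$ are negative. By the Perron–Frobenius theorem, it has a positive unit null vector $(\xi_0,\dots,\xi_n)$.

Put $l_j=-1/(J_{j-1,j}\xi_{j-1}\xi_j)$. Writing an eigenvector as $(\xi_jf_j)_j$ shows that the eigenvalues of $J$ are the zeros of the polynomial $\chi(\lambda)=W_{n+1}$, of degree $n+1$, defined by
$$f_0=1,\quad W_0=0,\qquad W_{j+1}=W_j-\lambda\xi_j^2f_j,\qquad f_{j+1}=f_j+l_{j+1}W_{j+1}.\tag{B1}$$

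**The control.** Let $g=\frac1{2\kappa}+\frac12\arctan\kappa$. Set $g_0=g+\frac\pi4(2m-1)$, $g_n=g+\frac\pi4$, and $g_j=2g$ for $0<j<n$. Put
$$R_j^2=\frac{\xi_j^2}{\varepsilon g_j},\qquad C_j^2=\frac2{\kappa l_j}.$$
For $1\le j\le n$, let $x_j^-$ and $x_j^+$ be the positive numbers at which $C_j^2(\cosh^2x+\kappa^2\sinh^2x)$ equals $R_{j-1}^2$ and $R_j^2$, respectively. They exist for large $M$, and $2x_j^\pm=L+2\ln\kappa+O(1)$.

We concatenate pulse 0, gap 1, pulse 1, and so on up to gap $n$ and pulse $n$.

- On gap $j$, $w=-\kappa^2$ and $y=(-1)^{m-1}C_j\cosh x$, where $x$ runs from $-x_j^-$ to $x_j^+$ at speed $\kappa$. Thus $\psi=(m-1)\pi-\arctan(\kappa\tanh x)$.
- On pulse $j$, $w=1$ and $y=R_j\cos\psi$, with $\psi'=1$. The lengths of the pulses are chosen so that $\psi$ is continuous, starts at $-\pi/2$, and ends at $\pi m-\pi/2$.

Both $\psi$ and $y^2+y'^2$ match at the junctions. So $y$ is a Dirichlet eigenfunction with eigenvalue 0 and $m-1$ interior zeros. The angle decreases by at most $2\kappa$ on each gap. The lengths are therefore as stated in Lemma 1, with $\Sigma=\sum_j(x_j^-+x_j^+)$, and $S=O(L^2)$.

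**The other eigenvalues.** Call the part of gap $j$ where $y^2\le\varepsilon^{-1/2}$ its *core*. Removing the cores leaves $n+1$ *wells*. Direct integration gives
$$\int_{\text{core }j}y^{-2}\to l_j,\qquad \varepsilon\int_{\text{well }j}y^2=(1+o(1))\,\varepsilon g_jR_j^2\to\xi_j^2.$$
The integral of $\varepsilon y^2$ over the cores is at most $\varepsilon^{1/2}S$, which tends to zero. The same bound holds for the integral of $y^{-2}$ over the wells, once the first and last pulses are removed.

For $\lambda$ in a fixed complex disc, let $z''+(w+\lambda\varepsilon)z=0$, with the same initial data as $y$. Put $W=yz'-y'z$ and, between the first and last pulses, $f=z/y$. There
$$f'=W/y^2,\qquad W'=-\lambda\varepsilon y^2f .$$
By Gronwall's inequality, the transfer matrices across the cores and wells converge to the steps of (B1), apart from the contributions of the two end pulses.

These pulses have bounded length, and $R_j^2$ is of order $\kappa/\varepsilon$. On the first pulse $z=y+O(\varepsilon R_0)$, so $f\to1$ at its right end. On the last pulse $z=f_*y+O(\varepsilon R_n+1/R_n)$, where $f_*$ is the value of $f$ at its left end. Since $W'=-\lambda\varepsilon yz$, they change $W$ by $-\lambda\varepsilon\int y^2+o(1)$ and $-\lambda f_*\varepsilon\int y^2+o(1)$, respectively, as (B1) requires. Hence
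$$-y'(S)\,z(S)=W(S)\to\chi(\lambda)$$
uniformly on the disc.

Take the disc to contain all the zeros of $\chi$ in its interior. By Rouché's theorem, it then contains exactly $n+1$ values $\lambda$ for which $\lambda\varepsilon$ is a Dirichlet eigenvalue, one near each zero of $\chi$. These eigenvalues are real and consecutive. The lowest is 0, which has index $m$, so the others have indices $m+1,\dots,m+n$.

Denote the others by $\varepsilon\Lambda(\boldsymbol\lambda)\in\mathbb R^n$. The map $\Lambda$ is continuous and tends to the identity uniformly on $\mathcal B$. For large $M$, Brouwer's theorem gives a fixed point of $\boldsymbol\lambda\mapsto\boldsymbol\lambda^*+\boldsymbol\lambda-\Lambda(\boldsymbol\lambda)$. At that point $\Lambda=\boldsymbol\lambda^*$, so the control is steering. ∎

## Appendix C. The Estimate of the Multipliers (Lemma 2)

Take any sequence of minimizers and multipliers with $M\to\infty$. It suffices to prove the lemma along a subsequence. Scale the multipliers so that
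$$\max\Big\{\alpha,\ \max_{k<N}\max_{[0,S]}\big(|a_k|+|b_k|+|d_k|\big)\Big\}=1.\tag{C1}$$
This is possible because $d_0(0),\dots,d_{N-1}(0)$ determine the $c_i$ through a Vandermonde system. The lower coefficients of $\prod_i(x-\mu_i)$ are $O(\varepsilon)$, so $a_N,b_N=O(\varepsilon)$. We may assume that $\alpha$ and $h$ converge.

**Step 1: local limits.** Translate an arbitrary point of each interval $[0,S]$ to the origin. Along a subsequence, the intervals converge to a line or a half-line, $w$ converges weak-$*$, and $\psi,a_k,b_k,d_k$ converge locally uniformly, up to the endpoint if there is one. We call the result a *local limit* and keep the same letters for it. It satisfies the differential equation for $\psi$, and it satisfies (11) for $k<N$ with $a_N=b_N=0$. A continuous expression in $\psi,a_k,b_k,d_k$ that vanishes in every local limit tends to zero uniformly on $[0,S]$.

By (10), $(1-w)\sin^2\psi=0$ in a local limit, so $\psi'=w$. Thus $w=1$ where $\sin\psi\ne0$, and $w=\psi'=0$ almost everywhere else. Since $\psi$ is bounded, the domain splits into finitely many alternating intervals of two kinds:

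- *rests*, on which $w=0$ and $\psi\in\pi\mathbb Z$;
- *pulses*, on which $w=1$.

Every pulse has a rest at one end, and a rest or the endpoint of the domain at the other. Its length is a positive multiple of $\pi/2$.

On a rest we have $\phi=0$, since otherwise the limiting control would be $\pm1$ on a subinterval. Hence $b_0=0$ there. With $w=0$, (11) gives $b_k''=-4b_{k+1}$. By induction, on every rest,
$$a_0=-\alpha,\qquad b_k=0,\qquad d_k=a_{k+1}\quad(k<N),\qquad h=2a_1.\tag{C2}$$

**Step 2: if a local limit has a pulse, then $a_k=b_k=d_k=0$ for $1\le k<N$.** Suppose not, and let $k\ge1$ be the largest index for which this triple is not identically zero. The triple solves a homogeneous linear system, so it vanishes nowhere.

System (11) is invariant under reversing time and changing the sign of every $b_j$. We may therefore take a pulse $[0,\ell]$ with a rest on its left. By (C2), $a_k=a\cos^2s$ on the pulse, with $a\ne0$.

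Put $\tilde a=a_{k-1}(0)$. By (11) and (C2), the sum $a_{k-1}+d_{k-1}+a_k$ is constant on the pulse and equals $\tilde a+2a$. Hence $a_{k-1}''+4a_{k-1}=2\tilde a+4a\sin^2s$, and
$$a_{k-1}=\tilde a\cos^2s+a\big(\sin^2s-\tfrac s2\sin2s\big).$$
As $\ell$ is a positive multiple of $\pi/2$, we get $2b_{k-1}(\ell)=-a\ell\cos2\ell\ne0$. But $b_{k-1}$ vanishes on rests, and it vanishes at an endpoint of the domain by (3). This contradiction proves the claim.

**Step 3: consequences.** The local limit taken at $s=0$ has both a pulse and a rest. By Step 2 and (C2), $h\to0$. It follows that $a_1=0$ in every local limit, by Step 2 if there is a pulse and by (C2) if there is none.

On a pulse issuing from a rest, the initial values $(a_0,b_0,d_0)=(-\alpha,0,0)$ now give $a_0=-\alpha\cos^2\psi$. We conclude that, uniformly on $[0,S]$,
$$h\to0,\qquad a_1\to0,\qquad\phi-\alpha\sin^2\psi\to0.\tag{C3}$$
It remains to show that the limit of $\alpha$ is positive.

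**Step 4: the integral $\int_0^S|\phi|$ is bounded.** By (C1) and (12), $\phi$ and $\phi''$ are bounded, and
$$\int\phi'^2=-\int\phi\phi''\le C\int|\phi|.$$
The maximum condition gives $w\phi\ge\frac12|\phi|$ for large $M$. The function $\sigma$ vanishes at $0$ and $S$, and $\sigma^2\le\sin^2\psi$. So (5) yields
$$\tfrac12\int|\phi|\le\int\sigma'\phi+C=-\int\sigma\phi'+C\le C\Big(\int|\phi|\Big)^{1/2}+C,$$
which proves the bound.

**Step 5: the limit of $\alpha$ is positive.** Suppose that $\alpha\to0$. In a local limit with a pulse, all of $a_k,b_k,d_k$ then vanish. A local limit without a pulse satisfies (C2) everywhere. Hence $\phi$, $a_0$, $b_k$ and $d_k-a_{k+1}$ tend to zero uniformly on $[0,S]$, for all $k<N$.

Fix $\zeta\in\{1,\dots,N\}$ and put
$$(A,B,D)=\sum_i\frac{c_i}{\zeta-\mu_i}\big(y_i^2,\ y_iy_i',\ y_i'^2\big).$$
Let $\Pi(x)=\prod_i(x-\mu_i)$. At the points $x=\mu_i$, the function $1/(\zeta-x)$ agrees with the polynomial
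$$\frac{\Pi(\zeta)-\Pi(x)}{(\zeta-x)\,\Pi(\zeta)}=\sum_{k<N}\big(\zeta^{-k-1}+O(\varepsilon)\big)x^k .$$
Therefore, uniformly on $[0,S]$,
$$A=\sum_{k<N}a_k\zeta^{-k-1}+O(\varepsilon),\qquad B\to0,\qquad D-\zeta A\to0.$$

By (3),
$$A'=2B,\qquad B'=D+a_0-(w+\zeta)A,\qquad (D+a_0-2\phi)'=-2(w+\zeta)B.$$
Since $A(0)=B(0)=0$, these give the exact identity
$$A\,(D+a_0-2\phi)-B^2=-4\int_0^s\phi B .$$
By Step 4, the right side tends to zero uniformly. The left side is $\zeta A^2+o(1)$, so $A\to0$ uniformly.

Using the $N$ values of $\zeta$, we find that $a_k\to0$ for all $k<N$, and then $d_k\to0$ as well. This contradicts (C1). Thus $\alpha$ has a positive limit, and dividing (C3) by $\alpha$ proves the lemma. ∎
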